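\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restateA}{Theorem 4.1}
\newtheorem*{restateB}{Theorem 4.2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Cuts and Parities: Simple Proofs of the Expressiveness of Cycle Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projector onto the cycle space of a graph is a useful source of edge features. Yan et al.\ built CycleNet on it, and proved that CycleNet is strictly more powerful than 2-WL and separates graphs that 3-WL does not. Their proof rests on computing two $48\times48$ projectors. In this paper, we replace that computation by a short identity. On the Rook and Shrikhande graphs, the $\ell_1$ norm of a row of the projector is a weighted sum of four cut sizes, and it detects 4-cliques. The resulting network has two ReLU channels and does not depend on edge orientations. We also replace the matrix reductions behind their companion theorem, on shortest cycle bases, by a parity count. This extends that theorem from 3-WL and 4-WL to $k$-WL for every $k$.
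\end{abstract}

\section{Introduction}

Message passing neural networks (MPNNs) separate no more graphs than the one-dimensional Weisfeiler--Leman (WL) test~\cite{xu,morris}. One remedy is to give each edge a feature describing its relation to the cycles of the graph. CycleNet, due to Yan, Ma, Gao, Tang, Chen and Wang~\cite{yan}, derives this feature from the orthogonal projector onto the cycle space. A variant, CycleNet-PEOI, derives it from a shortest cycle basis (SCB).

The main expressiveness result of~\cite{yan}, their Theorem~4.2, places CycleNet strictly above 2-WL and shows that 3-WL does not bound it. Their Theorem~4.5 shows that neither 3-WL nor 4-WL bounds the SCB. We know of no proofs other than the original ones, and both depend on calculations that are reported but not shown. The first counts the zeros in two $48\times48$ projectors. The second reduces cycle matrices of graphs with 320 edges, lists 38 triangles that sum to one quadrilateral, and reports a basis of 281 triangles.

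Our goal is to give proofs in which every step can be checked on the page. We make two contributions.
\begin{itemize}
\item We prove the main theorem with one explicit feature, the sum of the absolute values in a row of the projector. Its value follows from the identity $A^2=4I+2J$ and four cut sizes (Appendix~\ref{app:a}).
\item We prove the SCB theorem for all $k$ at once, with one construction and no basis computation (Appendix~\ref{app:b}). This proof is independent of the first.
\end{itemize}
No result of~\cite{yan} is used. We do not revisit its comparisons with cycle counts and persistence diagrams.

\section{Related Works}

\paragraph{Cycle Encodings and Strongly Regular Graphs.}
The choice of the Rook and Shrikhande graphs, and the simulation of an MPNN, follow~\cite{yan}. It is classical that 4-cliques tell these graphs apart. This fact is used by simplicial and cellular networks~\cite{bodnar1,bodnar2}, which receive cliques as input, and by 3-WL on the line graph~\cite{yang}. Zhou et al.~\cite{zhou} also build edge features from projectors of the Hodge Laplacian. The step we add is to read the cliques from a row norm of the projector.

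\paragraph{Electrical Flows.}
The complement of the cycle projector is the transfer current matrix. Schild, Rao and Srivastava~\cite{srs} study the $\ell_1$ norms of its rows. Two devices that we use are standard: inverting the Laplacian of a strongly regular graph by a polynomial, and writing a total variation as a sum of cuts (the discrete coarea formula).

\paragraph{Lower Bounds for WL.}
Our second construction adds $k$ nodes to the parity graphs of Cai, F\"urer and Immerman (CFI)~\cite{cfi}. A different form of these graphs is used in~\cite{yan}. The argument that moves the twist is due to~\cite{cfi}, and we phrase it with the bijective game of Hella~\cite{hella}. The principle that counting logics cannot do linear algebra over $\Z_2$ comes from~\cite{abd,dghl}. We realize such a rank as the rank of the triangles of a graph. Counts of long cycles also escape fixed levels of WL~\cite{furer,le}, whereas our bases contain only triangles and quadrilaterals.

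\section{Preliminaries}

Graphs are finite and simple. We write $N(u)$ for the neighborhood of $u$, $N[u]=N(u)\cup\{u\}$, $\one$ for indicator vectors, and $J$ for the all-ones matrix.

\textbf{CycleNet.} Orient the edges arbitrarily, and let $B$ be the signed node-edge incidence matrix. Let $P$ be the orthogonal projector onto the real cycle space $\ker B$; this is $\Gamma\Gamma^T$ in~\cite{yan}. An invariant graph network of order two (2-IGN)~\cite{maron} alternates permutation equivariant linear maps with entrywise nonlinearities. CycleNet applies a 2-IGN to $P$ to obtain a feature $s_e$ for each edge. It then runs
\begin{equation}\label{eq:mp}
h_i^{t+1}=W_1^t\Big(h_i^t,\sum_{j\in N(i)}W_2^t(h_i^t,h_j^t,e_{ij},s_{ij})\Big),
\end{equation}
where $e_{ij}$ is an optional edge attribute and $W_1^t,W_2^t$ are learnable maps, which we take to be multilayer perceptrons (MLPs). Our readout is the sum of the node embeddings. CycleNet \emph{distinguishes} two graphs if some choice of parameters gives them different outputs.

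\textbf{Shortest Cycle Basis.} The cycles of a connected graph with $n$ nodes and $m$ edges span a space of dimension $g=m-n+1$ over $\Z_2$. The weight of a basis of cycles is the sum of their lengths. An SCB is a basis of least weight.

\textbf{The WL Tests.} We index the tests as in~\cite{yan}. For $k\ge2$, $k$-WL first colors each $k$-tuple of nodes by its equalities and adjacencies. Each round appends, for each position $i$, the multiset of colors obtained by varying the $i$-th entry. Two graphs are distinguished if their color histograms differ in some round. In this convention, 2-WL distinguishes the same graphs as color refinement (1-WL)~\cite{grohe}. We use the following standard criterion~\cite{cfi,hella}.

\begin{proposition}\label{prop:game}
Let $\mathcal F$ be a nonempty family of partial isomorphisms from $G$ to $H$, each defined on at most $k$ nodes, that is closed under restriction. Suppose that for each $f\in\mathcal F$ defined on fewer than $k$ nodes, there is a bijection $\beta:V(G)\to V(H)$ with $f\cup\{w\mapsto\beta(w)\}\in\mathcal F$ for all $w$. Then $k$-WL does not distinguish $G$ and $H$.
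\end{proposition}

\begin{proof}
By induction on the round, tuples matched by a member of $\mathcal F$ have the same color. Indeed, after dropping the $i$-th entry, $\beta$ matches their $i$-th multisets. Extending the empty map $k$ times matches the $k$-tuples of $G$ bijectively with those of $H$.
\end{proof}

\textbf{The Rook and Shrikhande Graphs.} Both have node set $\Z_4^2$. In the Rook graph, two nodes are adjacent if they share a row or a column. In the Shrikhande graph, they are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. We need two classical facts~\cite{shrikhande,bvm}.
\begin{itemize}
\item Both graphs are 6-regular, and any two distinct nodes have exactly two common neighbors. Thus $A^2=4I+2J$ for the adjacency matrix $A$.
\item Each neighborhood in the Shrikhande graph induces a hexagon, so this graph has no 4-clique.
\end{itemize}
Given at most two nodes and their adjacency, the first fact fixes the number of other nodes with each pattern of adjacency to them. Hence the partial isomorphisms on at most three nodes satisfy Proposition~\ref{prop:game}. This recovers the well-known fact that 3-WL does not distinguish the pair.

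\section{Theoretical Analysis}

\textbf{Expressiveness of the projector.} The first statement is Theorem~4.2 of~\cite{yan}.

\begin{theorem}\label{th:main}
CycleNet distinguishes every pair of graphs that 2-WL distinguishes. It also distinguishes a pair that 3-WL does not. In particular, it is strictly more powerful than 2-WL.
\end{theorem}

The separating feature is
\begin{equation}\label{eq:feature}
s_e=\sum_{f}|P_{ef}| .
\end{equation}
Since $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$ and row summation is linear and equivariant, a 2-IGN with two hidden channels computes it exactly. Reversing an edge changes only signs in $P$, so $s_e$ does not depend on the orientation.

\textbf{Expressiveness of the SCB.} The cases $k=3,4$ of the second statement give Theorem~4.5 of~\cite{yan}.

\begin{theorem}\label{th:scb}
For every $k\ge3$, there are connected graphs $G$ and $H$ that $k$-WL does not distinguish, and whose SCBs have weights differing by one. Hence the cycle lengths of an SCB, used as edge features, distinguish $G$ and $H$ for every choice of SCBs.
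\end{theorem}

\section{Conclusion}

Both separations have elementary explanations. The projector sees a 4-clique because a clique has the smallest cut among the 4-node sets of a regular graph. The SCB sees a global parity because its number of triangles is a rank over $\Z_2$. The second argument requires no uniqueness of the SCB and applies at every level of the WL hierarchy.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:main}}\label{app:a}

\begin{restateA}
CycleNet distinguishes every pair of graphs that 2-WL distinguishes. It also distinguishes a pair that 3-WL does not. In particular, it is strictly more powerful than 2-WL.
\end{restateA}

\begin{proof}
\textbf{The projector.} In either the Rook or the Shrikhande graph, put $Q=\frac1{32}B^T(6I+A)B$. Since $BB^T=6I-A$, $A^2=4I+2J$ and $JB=0$,
\[
BQ=\tfrac1{32}(36I-A^2)B=B .
\]
So $I-Q$ maps into $\ker B$, while $Q$ maps into $\operatorname{Im}B^T=(\ker B)^\perp$. Therefore $P=I-Q$.

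\textbf{A row norm is a sum of four cuts.} Fix an edge $e=uv$, and set
\[
U=\{u\}\cup\big(N(u)\setminus N[v]\big),\qquad W=\{v\}\cup\big(N(v)\setminus N[u]\big).
\]
These are disjoint sets of four nodes each. For an edge $f=xy$ we have $32|Q_{ef}|=|\psi(x)-\psi(y)|$, where
\[
\psi=(6I+A)(\one_u-\one_v)=4\cdot\one_u+\one_U-\one_W-4\cdot\one_v .
\]
The four terms on the right are nondecreasing functions of $\psi$, which takes the values $5,1,0,-1,-5$. So their differences along an edge never cancel. Write $\operatorname{cut}(X)$ for the number of edges leaving $X$. Summing over $f$ gives
\[
32\sum_f|Q_{ef}|=4\cdot6+\operatorname{cut}(U)+\operatorname{cut}(W)+4\cdot6 .
\]
Passing from $Q$ to $P$ changes only one absolute value in this row, the diagonal one, from $10/32$ to $22/32$. Hence the feature~\eqref{eq:feature} satisfies
\[
\boxed{\,32\,s_e=60+\operatorname{cut}(U)+\operatorname{cut}(W).\,}
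\]

\textbf{Beyond 3-WL.} In a 6-regular graph, four nodes spanning $q$ edges have a cut of size $24-2q$. This is $12$ for a clique and larger otherwise. In the Rook graph, $U$ and $W$ are rows or columns, so $32s_e=84$ on every edge. The Shrikhande graph has no 4-clique, so $32s_e>84$ on every edge. One layer of~\eqref{eq:mp} with $h_i^1=\sum_{j\in N(i)}s_{ij}$ therefore gives different outputs on the two graphs. Neither 3-WL nor the weaker 2-WL distinguishes them.

\textbf{At least as powerful as 2-WL.} This is the usual simulation of color refinement~\cite{xu,morris}, with $s$ ignored. Encode the finitely many colors occurring in the two given graphs as one-hot vectors. Let $W_2^t$ return $h_j^t$. Let $W_1^t$ send a color and its vector of neighbor counts to the next color, which is possible because an MLP can interpolate any map on a finite set. The readout is then the color histogram.
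\end{proof}

\section{Proof of Theorem~\ref{th:scb}}\label{app:b}

\begin{restateB}
For every $k\ge3$, there are connected graphs $G$ and $H$ that $k$-WL does not distinguish, and whose SCBs have weights differing by one. Hence the cycle lengths of an SCB, used as edge features, distinguish $G$ and $H$ for every choice of SCBs.
\end{restateB}

\begin{proof}
\textbf{The graphs.} Let $K$ be the complete bipartite graph on two copies of $\Z_k$, and give the edge $ab$ the label $a+b$. The set $E(a)$ of edges at a node $a$ carries each label once. For $c:V(K)\to\Z_2$, the graph $G_c$ has three kinds of nodes:
\begin{itemize}
\item a \emph{pole} $p_j$ for each $j\in\Z_k$;
\item \emph{wires} $(e,0)$ and $(e,1)$ over each edge $e$ of $K$, both joined to $p_j$ and $p_{j+1}$, where $j$ is the label of $e$;
\item a \emph{hub} $(a,x)$ over $a\in V(K)$ for each $x\in\Z_2^{E(a)}$ with $\sum_e x_e=c(a)$, joined to all poles and to the wires $(e,x_e)$ for $e\in E(a)$.
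\end{itemize}
There are no other edges. Without the poles, this is the CFI construction. Put $G=G_0$ and $H_a=G_{\one_a}$. Fix a node $o$ of $K$, and put $H=H_o$. All these graphs are connected and have the same numbers of nodes, edges and hubs.

\textbf{$k$-WL cannot distinguish them.} For $y\in\Z_2^{E(K)}$, let $\theta_y$ fix the poles and send
\[
(e,i)\mapsto(e,i+y_e),\qquad (a,x)\mapsto(a,x+y|_{E(a)}).
\]
It is an isomorphism from $G_c$ to $G_{c'}$, where $c'(a)=c(a)+\sum_{e\in E(a)}y_e$. Let $\mathcal F$ consist of the restrictions of isomorphisms $\theta_y:H_a\to H$ to sets of at most $k$ nodes that contain no hub over $a$. Here $a$ and $y$ vary. Since $G$ and $H_a$ agree away from the hubs over $a$, these are partial isomorphisms from $G$ to $H$. The family contains the empty map and is closed under restriction.

Let $f\in\mathcal F$ come from $(a,y)$ and be defined on fewer than $k$ nodes. As $a$ has degree $k$, there is an edge $e=ab$ such that the domain of $f$ contains no wire over $e$ and no hub over $b$. Then $\theta_{y+\one_e}:H_b\to H$ also extends $f$. Define $\beta$ to be $\theta_{y+\one_e}$ on the hubs of $G$ over $a$, and $\theta_y$ on all other nodes. This is a bijection $V(G)\to V(H)$. Each $f\cup\{w\mapsto\beta(w)\}$ lies in $\mathcal F$, coming from $(b,y+\one_e)$ or from $(a,y)$. Proposition~\ref{prop:game} applies.

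\textbf{The weight of an SCB.} Let $r$ be the rank over $\Z_2$ of the triangles of $G_c$. Each hub-wire edge lies in a triangle with a pole. By adding such triangles, we can move any cycle into the bipartite subgraph between poles and non-poles. This subgraph has a spanning tree made of all its edges at one hub and one edge at each other non-pole. The fundamental cycles of this tree have length four. So triangles and quadrilaterals span the cycle space, and some basis has $r$ triangles and $g-r$ quadrilaterals. No basis has more than $r$ triangles. Thus every SCB has exactly these lengths, and its weight is $4g-r$.

\textbf{The dependencies among triangles.} Each triangle consists of a pole, a wire and a hub. The neighbors of a hub induce a $2k$-cycle, so its $2k$ triangles form a wheel. In particular, $G$ and $H$ have equally many triangles. Each spoke lies in just two triangles, which are consecutive in its wheel. A set of triangles with sum zero must therefore be a union of whole wheels. The sum of a wheel is its rim, which consists of the two pole edges at each wire adjacent to the hub. Hence the sets of triangles with sum zero correspond bijectively to the \emph{even sets}: the sets $S$ of hubs such that every wire has an even number of neighbors in $S$.

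\textbf{The parity count.} Let $S_o$ be the part of $S$ over $o$. If $S$ is even in $H$, counting its edges to all wires of the form $(e,1)$ gives
\[
0\equiv\sum_{(a,x)\in S}\ \sum_{e\in E(a)}x_e\equiv|S_o|\pmod 2 .
\]
Fix $e\in E(o)$. Flipping $x_e$ in the hubs over $o$ identifies the hubs of $H$ with those of $G$. Modulo two, this changes the number of neighbors in $S$ by $|S_o|$ at the two wires over $e$, and it affects no other wire. So the even sets of $H$ correspond exactly to the even sets of $G$ with $|S_o|$ even. These are half of the even sets of $G$, because the even sets form a vector space and $\{(a,0):a\in V(K)\}$ is one with $|S_o|=1$. By rank-nullity, $r(H)=r(G)+1$. The SCB weights therefore differ by one.

\textbf{The edge features.} Both the weight and the multiset of lengths of an SCB differ between $G$ and $H$, so either separates the graphs when attached to the edges. It also suffices to give each edge only the lengths of the basis cycles through it. The number of such cycles, summed over all edges, is the weight of the basis, and one layer of~\eqref{eq:mp} followed by the readout computes twice this sum.
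\end{proof}

\end{document}
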